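# The Price of Unknown Units in Random Cut Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust random cut tree can forget a point by removing its leaf, but it depends on the units in which the coordinates are measured. An isolation tree is independent of units, but cannot forget in this way. We show that this conflict extends to all random trees, whatever their cuts, for anomaly scores read from the shape of the tree. If a construction has both properties, its expected score is, almost everywhere, a sum of functions of single coordinates. We then quantify the conflict. Fix the dimension $d\ge2$, and let the offsets be unknown and the scales known only within a factor $K$. For large sample sizes $n$ with $(\log K)^{4d}\le n\le K$, the best tree that forgets by leaf removal detects a simple $d$-coordinate anomaly with probability $\Theta((\log n/\log K)^{d-1})$ at false alarm rate $n^{-1/2}$. A random cut tree in randomly guessed units attains this bound. The lower bound rests on a maximal inequality for Haar-type sums over boxes of equal volume.

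## 1. Introduction

The coordinates of a data stream often come from different instruments, each with its own scale and zero. The isolation forest (Liu et al., 2012) is unaffected by these choices. It picks a nonconstant coordinate uniformly, cuts its range at a uniform point, and recurses. The robust random cut tree (RRCT) of Guha et al. (2016) instead picks a coordinate with probability proportional to its range. Their Theorem 2 shows that removing a leaf then leaves a correctly distributed tree on the other points, which is what allows the tree to follow a stream. They note that scale invariance is lost, and that choosing the scales can be a serious matter.

Two questions follow. (1) Can a better construction keep the deletions and recover the invariance? (2) If not, what does uncertainty about the units cost? We answer both without any assumption on how the tree is built.

Throughout, a *tree on $S$* is a rooted binary tree, with left and right children, whose leaves are the points of $S$. We fix $d\ge 2$ and write $\log$ for $\log_2$.

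**Definition 1** *A **scheme** assigns to each finite nonempty $S\subset\mathbb R^d$ a random tree $T(S)$, with probabilities that are Borel functions of the points. A **change of units** is a map $g(x)=(a_ix_i+b_i)_{i\le d}$ with all $a_i>0$. A scheme is*

1. ***deletion-consistent** if removing any leaf $p$ from $T(S)$, and replacing its parent by its sibling, gives a tree distributed as $T(S-\{p\})$;*
2. ***unit-free** if $T(gS)$ is distributed as $gT(S)$ for every change of units $g$.*

Given a sample $y_1,\dots,y_n$ and a query $x$, draw the tree on all $n+1$ points and label its leaves $1,\dots,n,*$. A **score** is any function from such labeled trees to $[0,1]$. Depth, displacement and collusive displacement (CoDisp), each divided by $n$, are examples. A score does not read the coordinates stored at the leaves, since otherwise it could ignore the tree and run any detector. The **expected score** $F(x)$ for a fixed sample is what an average over a large forest estimates.

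The answer to question (1) is that the two properties together exclude all interaction between coordinates.

**Theorem 1 (Section 4)** *Suppose a scheme is deletion-consistent and unit-free. For every sample and every score there are functions $F_1,\dots,F_d$ such that*
$$F(x)=F_1(x_1)+\dots+F_d(x_d)\quad\text{for almost every }x.$$
*If the scheme is also invariant under all invertible linear maps, then $F$ is almost everywhere constant.*

The following data show what an additive score misses.

**Example 1 (Checkerboard.)** *The cube $[-\frac12,\frac12]^d$ has $2^d$ corner cubes of side $\frac13$. Let $X^+$ be uniform on those where $\prod_ix_i>0$, and let $X^-$ be uniform on the others. The sample consists of $n$ independent copies of $X^+$. A normal query is a further copy of $X^+$, and an anomalous query is a copy of $X^-$. We write $\alpha$ and $\beta$ for their mean scores, averaged over sample, query and tree. For a $0/1$ score these are the false alarm rate and the detection probability.*

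For $d=2$ this describes two sensors that normally agree. Every anomaly is at distance at least $\frac13$ from the entire sample. Now negate the first coordinate of a normal point, or the second, or both. Together with the original point this gives two normal points and two anomalies, and an additive $F$ has the same total on the two pairs. Any threshold on $F$ misclassifies at least one of the four, so its false alarm and miss rates sum to at least $\frac12$.

For question (2) we drop invariance. Call a change of units **$K$-bounded** if $1/K\le a_i\le1$ and $|b_i|\le\frac12$ for all $i$. The scheme may be designed with full knowledge of $n$, $K$ and Example 1.

**Theorem 2 (Section 4)** *For every deletion-consistent scheme, every $n\ge2$ and every $K\ge3$, there is a $K$-bounded change of units such that, on the checkerboard in those units, every score satisfies*
$$\beta\le3\alpha+O_d\!\left(\Big(\frac{\log(n\log K)}{\log K}\Big)^{d-1}\right).$$

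Guessing the units at random matches this bound. Let the **depth alarm** be the score that equals $1$ when the query has depth at most $\frac12\log n$, and $0$ otherwise. Put $\gamma=1/(400d^2)$, and let $n_d$ be a sufficiently large constant depending only on $d$.

**Theorem 3 (Section 5)** *Let $n_d\le n\le K$. There is a deletion-consistent scheme, an RRCT in random units, for which the depth alarm has the following properties.*

*(i) If the sample and query are i.i.d. from an atomless distribution, it fires with probability at most $n^{-1/2}$.*

*(ii) Suppose the sample and query lie in a unit cube, and the query is at $\ell_\infty$ distance at least $n^{-\gamma}$ from the sample. After any $K$-bounded change of units, it fires with probability $\Omega_d((\log n/\log K)^{d-1})$.*

*An isolation tree grown afresh on the sample and the query satisfies (i). In the situation of (ii) it fires with probability at least $0.9$ in all units.*

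The loss is therefore caused by deletion consistency. Together, Theorems 2 and 3 determine it up to constants.

**Theorem 4 (Section 5)** *Let $n\ge n_d$ and $(\log K)^{4d}\le n\le K$. Consider deletion-consistent schemes with $0/1$ scores on the checkerboard, with guarantees required in all $K$-bounded units.*

*(i) At false alarm rate at most $n^{-1/2}$, the best detection probability of one tree is $\Theta_d((\log n/\log K)^{d-1})$.*

*(ii) Let a forest of independent trees fire when any of its trees fires. The number of trees needed for detection probability at least $\frac12$ and false alarm rate at most $n^{-1/4}$ is $\Theta_d((\log K/\log n)^{d-1})$.*

Finally, one can allow deletions to be slightly wrong. Let $\eta(m)$ be the supremum, over $|S|=m$ and $p\in S$, of the total variation distance between $T(S)$ with $p$ removed and $T(S-\{p\})$. We determine the necessary error within a logarithmic factor.

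**Theorem 5 (Sections 4 and 5)** *(i) If a unit-free scheme has a score with $\beta-\alpha\ge\frac12$ on the checkerboard at some sample size $n\ge2$, then $\eta(m)=\Omega_d(1/(m\log m))$ for some $m>n$.*

*(ii) There is a unit-free scheme with $\eta(m)\le2/m$ for all $m$, whose depth alarm has $\beta-\alpha\ge\frac12$ on the checkerboard for all $n\ge n_d$.*

## 2. What a Tree Reveals About a Query

Under deletion consistency, the tree for any data set can be obtained from the tree on a larger set. We will place copies of the data, in many different units, inside one large set. A single tree must then serve all the copies. Number its leaves from left to right. The only property of trees that we need is the following.

**Observation 1** *Let $y_1,\dots,y_n$ be leaves of a tree $T$. The positive integers can be split into at most $4n$ intervals so that, for any other leaf $x$, the labeled tree obtained by deleting everything except $y_1,\dots,y_n,x$ depends only on the interval containing the position of $x$.*

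*Proof.* The paths from the root to the $y_j$ form a subtree with $n$ leaves and $n-1$ branching nodes. Above each of these $2n-1$ nodes is a maximal, possibly empty, chain of non-branching nodes. Every other leaf lies in a subtree hanging off one chain, on its left or its right. The chain and the side determine the labeled tree. The leaves on one side of one chain are consecutive. This gives at most $4n-2$ intervals, which we enlarge to cover the remaining integers. ∎

We now describe the copies. Fix integers $k\ge1$ and $L\ge2$. Let $\xi=(\xi_{i,s})$, for $1\le i\le k$ and $0\le s<L$, consist of independent uniform digits in $\{-1,0,1\}$. We identify $\xi$ with the *cell* of side $3^{-L}$ centered at $(\sum_s\xi_{i,s}3^{-s-1})_{i\le k}$. These cells tile $[-\frac12,\frac12]^k$.

**Definition 2** *A **shape** is a vector $\sigma\in\{0,\dots,L-1\}^k$. The **box** $R_\sigma=R_\sigma(\xi)$ is the union of the cells that agree with $\xi$ in all digits $\xi_{i,s}$ with $s<\sigma_i$. Set*
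$$h_\sigma=\prod_{i=1}^k\xi_{i,\sigma_i}.$$
*A **layer** is the set of shapes with a given value of $\sum_i\sigma_i$.*

The box $R_\sigma$ has sides $3^{-\sigma_i}$. Inside it, the regions $h_\sigma=1$ and $h_\sigma=-1$ are the normal and anomalous corners of a rescaled checkerboard. Each has relative volume $\kappa=\frac12(\frac23)^k$. There are at most $kL$ nonempty layers, each with at most $L^{k-1}$ shapes.

## 3. One Tree Against Many Boxes

In this section we show that no ordering of the cells can separate normal from anomalous corners in many boxes at once. An *$N$-step function* is a function on the positive integers that is constant on each part of a partition into at most $N$ intervals.

### 3.1. A Maximal Inequality

We start with a standard self-normalized martingale bound (cf. de la Peña, 1999).

**Lemma 1** *Let $\zeta_0,\dots,\zeta_{L-1}$ be independent and uniform in $\{-1,0,1\}$. Let $B_s$ be an integer-valued function of $\zeta_0,\dots,\zeta_{s-1}$ with $|B_s|\le B$. Put $Z=\sum_s\zeta_sB_s$ and $Q=\sum_s\zeta_s^2B_s^2$. For $p>0$,*
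$$\Pr[Z^2>2pQ]\le2LB^2e^{-p}.$$

*Proof.* Since $\cosh t\le e^{t^2/2}$, conditioning on one digit at a time gives $\mathbb E\exp(\lambda Z-\lambda^2Q/2)\le1$ for all real $\lambda$. For an integer $q\ge1$, Markov's inequality with $\lambda=\pm\sqrt{2p/q}$ gives $\Pr[Q=q,\ Z^2>2pq]\le2e^{-p}$. Sum over $q\le LB^2$, and note that $Q=0$ implies $Z=0$. ∎

The next lemma is the main step. Its bound holds for all positions $v$ at once. There may be exponentially many (in $L$) relevant positions, so a direct union bound is too weak.

**Lemma 2** *Fix a layer and integers $N,W\ge1$. For each box $R$ with shape in the layer, let $c_R$ be an $N$-step function with integer values in $[-W,W]$. For $p>0$, except with probability at most*
$$\varphi_k=2k\cdot k!\,NW^2L^{k^2}e^{-p},$$
*the following holds simultaneously for all $v$, with both sums taken over the layer:*
$$\Big(\sum_\sigma h_\sigma\,c_{R_\sigma}(v)\Big)^2\le k!\,(2p)^{k-1}\sum_\sigma h_\sigma^2\,c_{R_\sigma}(v)^2.\tag{1}$$

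*Proof.* We use induction on $k$. For $k=1$ there is at most one term, so let $k\ge2$.

*Reducing the set of positions.* For a shape $\tau$ in the layer and $t\le N$, let $v_{\tau,t}$ be the left endpoint of the $t$-th interval of $c_{R_\tau}$, or $1$ if there is no such interval. This random position depends only on the digits $\xi_{i,s}$ with $s<\tau_i$. Replacing $v$ by the largest $v_{\tau,t}\le v$ changes none of the values $c_{R_\sigma}(v)$. It therefore suffices to prove (1) at the positions $v_{\tau,t}$.

*Splitting the sum.* Fix $\tau$. Every $\sigma$ in the layer has the same coordinate sum as $\tau$, so $\sigma_i\ge\tau_i$ for some $i$. Let $A(\tau,i)$ be the set of $\sigma$ for which $i$ is the first such index, and put
$$B_{\tau,i,s}(v)=\sum_{\sigma\in A(\tau,i),\ \sigma_i=s}\Big(\prod_{j\ne i}\xi_{j,\sigma_j}\Big)c_{R_\sigma}(v).$$
Then
$$\sum_\sigma h_\sigma c_{R_\sigma}(v)=\sum_{i=1}^k\sum_s\xi_{i,s}B_{\tau,i,s}(v).\tag{2}$$
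Each $B_{\tau,i,s}(v)$ is an integer of absolute value at most $WL^{k-2}$, and it vanishes for $s<\tau_i$.

*The outer sums.* Fix $\tau,t,i$, and condition on all digits outside coordinate $i$. For $s\ge\tau_i$, the digits $\xi_{i,0},\dots,\xi_{i,s-1}$ determine the boxes $R_\sigma$ with $\sigma_i=s$, and they also determine $v_{\tau,t}$. Hence Lemma 1 applies to the coefficients $B_{\tau,i,s}(v_{\tau,t})$. A union bound over $\tau,t,i$ shows that, except with probability $2kNW^2L^{3k-4}e^{-p}$,
$$\Big(\sum_s\xi_{i,s}B_{\tau,i,s}(v_{\tau,t})\Big)^2\le2p\sum_s\xi_{i,s}^2B_{\tau,i,s}(v_{\tau,t})^2\quad\text{for all }\tau,t,i.\tag{3}$$

*The inner sums.* Fix $\tau,i,s$, and now condition on the digits of coordinate $i$. Then $B_{\tau,i,s}$ is a sum of the kind in the lemma, over a layer in dimension $k-1$, with zero coefficients for shapes that do not come from $A(\tau,i)$. By induction and a union bound, except with probability $kL^k\varphi_{k-1}$,
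$$B_{\tau,i,s}(v)^2\le(k-1)!\,(2p)^{k-2}\sum_{\sigma\in A(\tau,i),\ \sigma_i=s}\Big(\prod_{j\ne i}\xi_{j,\sigma_j}^2\Big)c_{R_\sigma}(v)^2\tag{4}$$
for all $\tau,i,s,v$.

Apply Cauchy–Schwarz to the sum over $i$ in (2), and then use (3) and (4). This gives (1) at every $v_{\tau,t}$. The two failure probabilities sum to at most $\varphi_k$, because $3k-4\le k^2$, $k+(k-1)^2\le k^2$ and $2k+2(k-1)k!\le2k\cdot k!$. ∎

The restriction to one layer is essential. Take $k=1$, number the cells in increasing order, and let $c_R(v)$ be the sign of $v$ relative to the middle of $R$. Sum over all $L$ shapes and evaluate at the position of $\xi$ itself. Every nonzero term then equals $1$, and there is no cancellation.

### 3.2. Few Boxes Are Served

Let $v(\xi)$ be an arbitrary assignment of positions to cells. For each box $R$, let $\mathcal P_R$ be a partition of the positive integers into at most $N$ intervals. If $R$ has shape $\sigma$ and $J\in\mathcal P_R$, define
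$$a_J^\pm=\Pr[v(\xi)\in J\mid R_\sigma=R,\ h_\sigma=\pm1],\qquad D_R=\sum_{J\in\mathcal P_R}\frac{(a_J^+-a_J^-)^2}{a_J^++a_J^-},$$
with $0/0=0$. The quantity $D_R$ measures how well the intervals distinguish the normal corners of $R$ from the anomalous ones.

**Lemma 3** *For $k\ge2$, a uniform shape $\sigma$ and an independent uniform $\xi$,*
$$\mathbb E\,D_{R_\sigma}\le C_k\Big(\frac{\log(NL)}{L}\Big)^{k-1},$$
*where $C_k$ depends only on $k$.*

*Proof.* Fix a layer and put $W=L^{k-1}$. For a box $R$ and $J\in\mathcal P_R$, let $w_J=a_J^++a_J^-$ and $\theta_J=(a_J^+-a_J^-)/w_J$. Thus $\sum_Jw_J=2$ and $D_R=\sum_Jw_J\theta_J^2$. Let $c_J$ be $W\theta_J$ rounded toward zero to an integer, and let $c_R$ equal $c_J$ on $J$. Then $\theta_Jc_J\ge W\theta_J^2-1$ and $c_J^2\le W\theta_Jc_J$. Conditionally on $R_\sigma=R$, it follows that
$$\begin{aligned}
\mathbb E[h_\sigma c_R(v(\xi))]&=\kappa\sum_Jw_J\theta_Jc_J\ge\kappa(WD_R-2),\\
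\mathbb E[h_\sigma^2c_R(v(\xi))^2]&=\kappa\sum_Jw_Jc_J^2\le W\,\mathbb E[h_\sigma c_R(v(\xi))].
\end{aligned}$$
Let $Z=\sum_\sigma h_\sigma c_{R_\sigma}(v(\xi))$ and $Q=\sum_\sigma h_\sigma^2c_{R_\sigma}(v(\xi))^2$, summed over the layer. The layer has at most $W$ shapes, so
$$\mathbb EZ\ge\kappa W\Big(\sum_\sigma\mathbb ED_{R_\sigma}-2\Big),\qquad\mathbb EQ\le W\,\mathbb EZ.\tag{5}$$

Choose $p=O_k(\log(NL))$ so that $\varphi_k=1/W$, and put $\Gamma=k!(2p)^{k-1}$. Lemma 2 holds for all positions, and in particular for $v(\xi)$. Since $|Z|\le W^2$ always,
$$\mathbb EZ\le\mathbb E\sqrt{\Gamma Q}+W\le\sqrt{\Gamma W\,\mathbb EZ}+W\le\tfrac12\Gamma W+\tfrac12\mathbb EZ+W.$$
Hence $\mathbb EZ\le(\Gamma+2)W$, and (5) gives $\sum_\sigma\mathbb ED_{R_\sigma}\le2+(\Gamma+2)/\kappa$. Sum over the at most $kL$ layers and divide by $L^k$. ∎

## 4. Lower Bounds for Arbitrary Schemes

Let $2\le k\le d$. Let $X^\pm$ be the checkerboard points in the first $k$ coordinates, padded with zeros. Let $Y$ be any random tuple of $n$ distinct points of $\mathbb R^d$, independent of $X^\pm$. For a box $R$, let $g_R$ be the change of units that maps $[-\frac12,\frac12]^k$ onto $R$ and fixes the other coordinates. Write $\alpha_R$ and $\beta_R$ for the mean scores of $g_RX^+$ and $g_RX^-$ against the sample $g_RY$. Put
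$$\varepsilon=C_k\Big(\frac{\log(4nL)}{L}\Big)^{k-1},\qquad \bar\eta=\sum_{m=n+2}^{(n+1)3^{kL}}\eta(m).$$

**Lemma 4** *For every scheme there is a box $R$ with the following property. For every score there are $\alpha',\beta'\in[0,1]$, within $\bar\eta$ of $\alpha_R,\beta_R$ respectively, such that*
$$(\beta'-\alpha')^2\le\varepsilon(\alpha'+\beta').$$

*Proof.* Draw $Y$. Independently for every cell $\xi$, draw a uniform point $u(\xi)$ of that cell, padded with zeros. Let $U$ consist of all the points $u(\xi)$ and all the samples $g_RY$. Almost surely the $u(\xi)$ are distinct and belong to none of these samples. There are $3^{kL}$ cells and at most $3^{kL}$ boxes, so $|U|\le(n+1)3^{kL}$.

Draw the single tree $T=T(U)$. Let $v(\xi)$ be the position of the leaf $u(\xi)$, and let $\mathcal P_R$ be the partition that Observation 1 gives for $g_RY$. Lemma 3 applies to every outcome of $(Y,u,T)$. Averaging over the outcomes, we find a fixed box $R$, of shape $\sigma$ say, with $\mathbb ED_R\le\varepsilon$.

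Let $\xi^\pm$ be a uniform cell of $R$ with $h_\sigma=\pm1$, independent of $(Y,u,T)$. The pair $(g_RY,u(\xi^\pm))$ is distributed as $(g_RY,g_RX^\pm)$. Delete all other points from $T$, one at a time. Deleting a leaf cannot increase total variation distance. By the triangle inequality, given $Y,u,\xi^\pm$, the resulting tree is therefore within distance $\bar\eta$ of the scheme's own tree on these $n+1$ points.

The score of the resulting tree is a number $f_J\in[0,1]$, determined by $(Y,u,T)$ and the interval $J$ containing $v(\xi^\pm)$. So $\alpha'=\mathbb E\sum_Ja_J^+f_J$ and $\beta'=\mathbb E\sum_Ja_J^-f_J$ are within $\bar\eta$ of $\alpha_R$ and $\beta_R$. By Cauchy–Schwarz,
$$(\beta'-\alpha')^2\le\mathbb ED_R\cdot\mathbb E\sum_J(a_J^++a_J^-)f_J^2\le\varepsilon(\alpha'+\beta').\qquad∎$$

### 4.1. Bounded Changes of Units

*Proof of Theorem 2.* Take $k=d$ and $L=\lfloor\log_3K\rfloor+1$, and let $Y$ be the checkerboard sample. Every $g_R$ is $K$-bounded, and $\bar\eta=0$. Lemma 4 gives a box $R$ such that, for all scores,
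$$\beta_R-\alpha_R\le\sqrt{\varepsilon(\alpha_R+\beta_R)}\le\tfrac12(\varepsilon+\alpha_R+\beta_R).$$
Thus $\beta_R\le3\alpha_R+\varepsilon$. ∎

### 4.2. Unit-Free Schemes

For a unit-free scheme, $\alpha_R$ and $\beta_R$ do not depend on $R$ or $L$. Writing them as $\alpha$ and $\beta$, we obtain from Lemma 4 that, for every $L$,
$$|\beta-\alpha|\le\sqrt{2\varepsilon}+2\bar\eta.\tag{6}$$

*Proof of Theorem 1.* Fix a sample $y_1,\dots,y_n$ and a score. Set $F=0$ on the sample, so that $F$ is a bounded Borel function on $\mathbb R^d$. For $w\in\mathbb R^d$ and $t>0$, apply (6) with $k=2$ and the deterministic sample $Y=((y_j-w)/t)_{j\le n}$. Here $\bar\eta=0$, and $\varepsilon\to0$ as $L\to\infty$, so $\alpha=\beta$. Since $x\mapsto w+tx$ is a change of units, this says that
$$\mathbb EF(w+tX^+)=\mathbb EF(w+tX^-)\quad\text{for all }w\text{ and all }t>0.\tag{7}$$

Let $G$ be the convolution of $F$ with a smooth, compactly supported mollifier. Then $G$ also satisfies (7). The points $X^+$ and $X^-$ have the same one-dimensional marginals, while $\mathbb E[X_1^\pm X_2^\pm]=\pm\frac19$. Taylor expansion gives
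$$0=\tfrac29\,t^2\,\partial_1\partial_2G(w)+O(t^3),$$
so $\partial_1\partial_2G=0$. The same argument applies to every pair of distinct coordinates. Hence
$$G(x)=G(w)+\sum_{i=1}^d\big[G(w+(x_i-w_i)e_i)-G(w)\big]\quad\text{for all }x,w.$$
As the mollifier shrinks, $G\to F$ almost everywhere. So $F$ satisfies this identity for almost every pair $(x,w)$. By Fubini's theorem it holds for some fixed $w$ and almost every $x$, which is the first claim.

Now suppose the scheme is also invariant under every invertible linear map $A$. Then $F\circ A$ is the expected score for the sample $(A^{-1}y_j)_j$, so (7) holds with $AX^\pm$ in place of $X^\pm$. It follows that $\partial_u\partial_{u'}G=0$ for all linearly independent $u,u'$, and by continuity for all $u,u'$. Thus $G$ is affine and bounded, hence constant. Therefore $F$ is almost everywhere constant. ∎

*Proof of Theorem 5(i).* Take $k=d$, the checkerboard sample, and $L=\lceil A\log n\rceil$, where $A=A(d)$ is large enough that $\varepsilon\le\frac1{32}$ for all $n\ge2$. Then (6) gives $\bar\eta\ge\frac18$. The sum defining $\bar\eta$ runs over values $n<m\le n^{O_d(1)}$, and on this range $\sum1/(m\log m)=O_d(1)$. So some term satisfies $\eta(m)=\Omega_d(1/(m\log m))$. ∎

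## 5. Matching Constructions

We use one published result: the RRCT is deletion-consistent (Guha et al., 2016, Theorem 2). The next lemma is a variant of the range-shrinking argument behind their distance bound.

**Lemma 5** *Suppose the bounding box of the sample and query has longest side $\Lambda$, and the query is at $\ell_\infty$ distance $\delta$ from the sample. If $n\ge n_d$ and $\Lambda/\delta\le n^{2\gamma}$, then the depth alarm fires with probability at least $0.9$, both in an RRCT and in an isolation tree.*

*Proof.* Follow the node containing the query. Until the query is alone, the longest side of this node's bounding box has length at least $\delta$. Under either rule, with probability at least $1/(3d)$ the next cut falls in the middle third of that side. Such a cut reduces the side to at most $\frac23$ of its length. This can happen at most $1+\log_{3/2}(\Lambda/\delta)$ times in each coordinate. The expected depth is therefore at most
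$$3d^2\big(1+\log_{3/2}n^{2\gamma}\big)\le3d^2+0.026\log n\le0.05\log n.$$
Markov's inequality completes the proof. ∎

### 5.1. Guessing the Units

**Algorithm 1** RandomUnits$(K)$.

1. Before seeing any data, draw $U_1,\dots,U_d$ independently and uniformly from $[0,3]$.
2. Multiply coordinate $i$ of every point by $K^{U_i}$.
3. Maintain an RRCT on the resulting points.

*Proof of Theorem 3.* Algorithm 1 is a data-independent mixture of deletion-consistent schemes, so it is deletion-consistent.

(i) By Kraft's inequality, a binary tree has at most $\sqrt n$ leaves of depth at most $\frac12\log n$. By exchangeability, the query is one of them with probability at most $\sqrt n/(n+1)$. This holds for every scheme.

(ii) After a change of units with scales $a_i$, the algorithm works with coordinate $i$ multiplied by $\mu_i=a_iK^{U_i}$. Offsets do not affect an RRCT. The numbers $\log_K\mu_i$ are independent, and each is uniform on an interval of length $3$ containing $[0,2]$. Put $\theta=\gamma\log n/\log K\le1$. With probability $\frac13(\theta/3)^{d-1}$ we have $\log_K\mu_1\in[0,1]$ and $\mu_1\le\mu_i\le n^\gamma\mu_1$ for all $i$. On this event $\Lambda/\delta\le n^{2\gamma}$, and Lemma 5 applies.

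The isolation tree is unit-free, so for it we apply Lemma 5 in the original units. ∎

*Proof of Theorem 4.* Put $q=(\log n/\log K)^{d-1}$. The assumptions give $n^{-1/4}\le(\log K)^{-d}\le q$ and $\log(n\log K)\le2\log n$. By Theorem 2, a tree whose false alarm rate is at most $n^{-1/4}$ in all $K$-bounded units has detection probability $O_d(q)$ in some such units. This is the impossibility half of (i). Each tree of the forest in (ii) has false alarm rate at most $n^{-1/4}$, so a union bound shows that $\Omega_d(1/q)$ trees are needed.

Conversely, $n^{-\gamma}\le\frac13$ for $n\ge n_d$, so Theorem 3 applies to every checkerboard sample and anomaly. This completes (i). It also shows that $O_d(1/q)$ independent trees detect with probability at least $\frac12$. For $n_d$ large, this number is at most $(\log K)^d\le n^{1/4}$. The forest's false alarm rate is then at most $n^{1/4}\cdot n^{-1/2}=n^{-1/4}$. ∎

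### 5.2. Taking the Units from the Data

Schemes satisfying the hypotheses of Theorem 1 do exist.

**Example 2 (Lexicographic Tree.)** *Build a one-dimensional RRCT on the distinct values of the first coordinate. Replace each leaf by an independent tree of the same kind, built on the remaining coordinates of the points with that value. This scheme is unit-free. It is deletion-consistent by induction on the dimension.*

**Algorithm 2** AnchoredUnits$(S)$, for $|S|\ge2$.

1. Choose a uniform pair of distinct points $y,z\in S$.
2. If $y_i\ne z_i$ for all $i$, divide coordinate $i$ by $|y_i-z_i|$ and build an RRCT.
3. Otherwise build the lexicographic tree.

*Proof of Theorem 5(ii).* Both branches of Algorithm 2 are unit-free. Suppose $|S|=m\ge3$ and $p$ is deleted. With probability $1-2/m$ the pair avoids $p$. Conditionally on this, it is a uniform pair from $S-\{p\}$, and deleting $p$ gives exactly the correct distribution. Hence $\eta(m)\le2/m$, which is also trivially true for $m=2$.

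On the checkerboard, the points are independent and each coordinate has density at most $\frac32$. With probability at least $1-3dn^{-\gamma}$, all the differences $|y_i-z_i|$ therefore lie in $[n^{-\gamma},1]$. For an anomalous query we then have $\Lambda/\delta\le3n^\gamma\le n^{2\gamma}$. Lemma 5 gives $\beta\ge0.9(1-3dn^{-\gamma})$, while $\alpha\le n^{-1/2}$ as before. ∎

## 6. Earlier Characterizations and Other Related Work

### 6.1. Rules That Survive Deletion

Guha et al. (2016) showed by a three-point example that the isolation tree is not deletion-consistent. The closest result to ours is Proposition 1 of Guha (2026). It concerns recursive rules that choose a coordinate with positive probabilities depending only on the side lengths $\ell_i$, and then cut uniformly. Such a rule is deletion-consistent exactly when the probabilities are proportional to $c_i\ell_i$ for fixed constants $c_i>0$. In particular, no rule in that class has both of our properties.

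That class excludes mixtures such as Algorithm 1, as well as Example 2, oblique cuts, nonuniform thresholds, and trees not built from cuts. Theorems 1 and 2 cover all of these. They also identify what is lost, and Theorem 4 measures the loss. We know of no earlier bound of this kind.

Consistency under restriction is also the basis of the Mondrian process (Roy & Teh, 2008), of online Mondrian forests (Lakshminarayanan et al., 2014), and of their use in anomaly detection (Ma et al., 2020).

The offsets in our definition of a change of units matter, as the next example shows.

**Example 3 (Known Zeros.)** *For positive data, build an RRCT on the logarithms of the coordinates. This is deletion-consistent and invariant under all maps $x_i\mapsto a_ix_i$ with $a_i>0$. Move the checkerboard to $[1,2]^d$. For $n\ge n_d$, Lemma 5 shows that the depth alarm detects its anomalies with probability at least $0.9$.*

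### 6.2. Other Related Work

Theorem 1 resembles Arrow's theorem (Arrow, 1951) in the form given by Sen (1970), where each voter's utility is defined only up to an increasing affine map. Coordinates play the role of voters, and deletion consistency that of independence of irrelevant alternatives. Our outputs are random trees, and we assume nothing like unanimity. Kleinberg (2002) proved an impossibility theorem for clustering from different axioms.

Sums of Haar functions over boxes of equal volume go back to Roth (1954). For a fixed position $v$, Lemma 2 is a version of the inequality of Chang et al. (1985), iterated over $k-1$ coordinates as in Bilyk & Lacey (2008, Section 5). The exponent $k-1$ and the iteration over coordinates come from that literature. What we add is uniformity in $v$, obtained by letting the box that supplies the threshold decide in which coordinate to run the martingale. This is what allows the tree to be arbitrary.

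## 7. Conclusions and Future Work

For scores read from the shape of a tree, exact deletions and independence of units can be combined only if the expected score is additive almost everywhere. When the scales are known within a factor $K$, an RRCT in random units is optimal on the checkerboard up to constants, in the range of Theorem 4. Allowing an error of order $1/m$ per deletion removes the obstruction on this example.

The quantitative results are asymptotic for fixed $d$. Our constants are large, and we make no claim about practical sample sizes. The dependence on $d$ remains open, as does the logarithmic gap in Theorem 5. It would also be interesting to find the analogue of Theorem 4 when the data undergo an unknown linear map of bounded condition number.
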